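\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\bg}{{\boldsymbol\gamma}}

\title{Removing the initial objective gap from the Lyapunov inequality of randomized coordinate descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we improve the Lyapunov inequality found by Fercoq for randomized coordinate descent with $d$ blocks. That inequality gives the weight $d-2$ to the initial objective gap. We show that letting the step sizes grow during the first iterations replaces this weight by $0$. For a given initial distance, and after a number of iterations of order $d\ln d$, this divides the worst case error by a factor of order $d$.

We then determine the best worst case error that $N$ predetermined normalized steps in $[0,2]$ can achieve from distance $1$. Its order is $\frac dN\big(1+\frac{d\ln N}{N+d}\big)$ for all $N$ and $d$. We find the exact leading constant when $N\to\infty$ with $N\le d$, and when $N/d\to\infty$.
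\end{abstract}

\section{Introduction}

Randomized coordinate descent, analyzed in \cite{nesterov}, minimizes a smooth convex function by updating one of $d$ blocks of variables at each iteration. The original $O(d/N)$ bound involves the radius of a level set. Lu and Xiao \cite{luxiao} replaced this radius by the initial distance $R=\|x_0-x_*\|_L$ and the initial gap $\Delta=f(x_0)-f(x_*)$. Performance estimation problems \cite{drori} were later used to obtain potential functions \cite{taylorbach} and numerical bounds \cite{akz} involving the global smoothness constant. For each fixed function, the error is also known to be $o(1/N)$ \cite{leewright}.

Guided by an automatic search for Lyapunov functions, Fercoq \cite[Proposition~1]{fercoq} sharpened the inequality of Lu and Xiao into
\begin{equation}\label{eq:fercoq}
\E\Big[(d-1)(f(x_1)-f(x_*))+\frac d2\|x_1-x_*\|_L^2\Big]\le (d-2)\Delta+\frac d2R^2 .
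\end{equation}
Since the objective decreases along the iterations, summation gives
\begin{equation}\label{eq:fercoqrate}
\E[f(x_N)-f(x_*)]\le\frac{(d-2)\Delta+\frac d2R^2}{N+d-2}.
\end{equation}
However, $\Delta$ may be as large as $dR^2/2$. The first term then dominates, and the guarantee is only of order $d^2R^2/(N+d)$. Bounds without $\Delta$ are available for methods with momentum \cite{nesterovstich}. Our concern is the plain method, in which only the step sizes can be chosen.

In this paper, we generalize \eqref{eq:fercoq} to a Lyapunov function with an auxiliary point that absorbs the sampling noise. We use it to obtain three results.

Firstly, we remove the term in $\Delta$. An explicit sequence of steps, which does not depend on $N$ and eventually coincides with the usual step, satisfies
\[
\E\Big[(N-1-d\ln d)(f(x_N)-f(x_*))+\frac d2\|x_N-x_*\|_L^2\Big]\le\frac d2R^2 .
\]
When $N$ is known, we also obtain the bound $d(1+\ln N)R^2/N$, which is informative long before each block has been visited (Proposition~\ref{prop:explicit}).

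Secondly, we show that changing the steps is necessary. With the usual step, the worst case really is of order $d^2R^2/(N+d)$. Any constant step leaves an error of order at least $R^2\min(d/\sqrt N,d^2/N)$ (Proposition~\ref{prop:constantlower}).

Finally, we prove that our construction is optimal (Theorem~\ref{thm:main}). For instance, among steps that do not exceed the usual one, the best worst case error is asymptotically
\[
\frac{d\ln N}{4N}R^2\quad(1\ll N\le d),\qquad
\frac{d^2\ln d}{2N^2}R^2\quad(d\ll N\le d\ln d),\qquad
\frac{dR^2}{4N-2d\ln d}\quad(N\ge d\ln d,\ N\gg d).
\]
For $N\gg d\ln d$, this is about $2(d-1)$ times smaller than the worst case of \eqref{eq:fercoqrate}.

\section{Notation}

Let $d\ge2$ and let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$ be a product of Euclidean spaces, with canonical injections $U_i:\mathcal X_i\to\mathcal X$. The class $\mathcal F$ consists of the convex differentiable functions $f$ that have a minimizer $x_*$ and whose partial gradient $\nabla_if$ is $L_i$-Lipschitz continuous with respect to block $i$, where $L_i>0$. We write $\|x\|_L^2=\sum_iL_i\|x^{(i)}\|^2$.

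A \emph{schedule} is a deterministic list $\bg=(\gamma_0,\dots,\gamma_{N-1})$ of nonnegative numbers. The algorithm is
\[
x_{k+1}=x_k-\frac{\gamma_k}{L_{I_{k+1}}}U_{I_{k+1}}\nabla_{I_{k+1}}f(x_k),
\]
where $I_1,I_2,\dots$ are independent and uniform on $\{1,\dots,d\}$. The usual step is $\gamma_k=1$. We denote by $\E_k$ the expectation given $I_1,\dots,I_k$, and we set
\[
\Gamma_k=\sum_{j<k}\gamma_j,\qquad S_k=\sum_{j<k}\gamma_j^2 .
\]
The worst case error of a schedule, and the best such error for steps bounded by $\bar\gamma$, are
\[
\mathcal E(\bg)=\sup_{\mathcal X,\ f\in\mathcal F,\ x_0\ne x_*}\frac{\E[f(x_N)-f(x_*)]}{\|x_0-x_*\|_L^2},
\qquad
W_{\bar\gamma}(N,d)=\inf_{\bg\in[0,\bar\gamma]^N}\mathcal E(\bg).
\]

After translating and rescaling the blocks, we may assume that $L_i=1$, $x_*=0$ and $f(x_*)=0$. We do so in the rest of the paper. The block descent lemma then reads
\begin{equation}\label{eq:block}
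f(x+U_iv)\le f(x)+\langle\nabla_if(x),v\rangle+\tfrac12\|v\|^2 .
\end{equation}
We shall use two consequences, which also follow from the estimates in \cite{fercoq}:
\begin{equation}\label{eq:basic}
f(x)\le\frac d2\|x\|^2,\qquad \langle\nabla f(x),x\rangle\ge f(x)+\frac1{2d}\|\nabla f(x)\|^2 .
\end{equation}
For the first, write $x$ as the average of the points $dU_ix^{(i)}$, then use convexity and \eqref{eq:block} at $0$. For the second, let $v=U_i\nabla_if(x)$. We have $f(x)+\langle\nabla f(x),v-x\rangle\le f(v)\le\frac12\|v\|^2$, and we average over $i$.

\section{From a fixed minimizer to a moving reference point}

Consider one iteration $x^+=x-\gamma U_I\nabla_If(x)$ and let $g=\nabla f(x)$. Using \eqref{eq:block} and expanding a square, we get, for every fixed point $z$,
\begin{align}
\E[f(x^+)]&\le f(x)-\frac{\gamma(2-\gamma)}{2d}\|g\|^2,\label{eq:descent}\\
\frac d2\E\|x^+-z\|^2&=\frac d2\|x-z\|^2-\gamma\langle g,x-z\rangle+\frac{\gamma^2}2\|g\|^2 .\label{eq:distance}
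\end{align}
To compensate the last term of \eqref{eq:distance} with \eqref{eq:descent}, a Lyapunov function needs a weight of order $\gamma d$ on $f(x)$. This is where the term $(d-2)\Delta$ comes from.

Most of that last term is sampling noise. It is divided by $d$ if the reference point receives the same noise as the iterate, so we define
\begin{equation}\label{eq:z}
z^+=z+\frac\gamma dg-\gamma U_I\nabla_If(x).
\end{equation}
Then $x^+-z^+=x-z-\frac\gamma dg$, and convexity gives
\begin{equation}\label{eq:moving}
\frac d2\|x^+-z^+\|^2\le\frac d2\|x-z\|^2-\gamma(f(x)-f(z))+\frac{\gamma^2}{2d}\|g\|^2 .
\end{equation}
In exchange, $f(z)$ may increase. Applying \eqref{eq:block} at $p=z+\frac\gamma dg$ and then convexity, we find
\begin{equation}\label{eq:maurey}
\E[f(z^+)]\le f(p)+\langle\nabla f(p),z-p\rangle+\frac{\gamma^2}{2d}\|g\|^2\le f(z)+\frac{\gamma^2}{2d}\|g\|^2 .
\end{equation}
The point $z$ is used in the analysis only. Auxiliary sequences driven by the noise are a classical tool in stochastic approximation \cite{njls}, and \eqref{eq:maurey} is a form of Maurey's sampling argument \cite{pisier}.

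We now mix the two reference points. Given $t\in[0,1]$ and $M>0$, we define, for $0\le a\le M$,
\begin{align*}
V_a(x,z)&=af(x)+(1-t)(M-a)f(z)+\frac d2\Big(t\|x\|^2+(1-t)\|x-z\|^2\Big),\\
K&=td+(1-t)(M+1).
\end{align*}

\begin{proposition}\label{prop:onestep}
Let $a,\gamma\ge0$ satisfy $a+\gamma\le M$ and
\begin{equation}\label{eq:condition}
\gamma K\le(a+\gamma)(2-\gamma)+t .
\end{equation}
Then $\E[V_{a+\gamma}(x^+,z^+)]\le V_a(x,z)$ for all $f\in\mathcal F$ and $x,z\in\mathcal X$.
\end{proposition}

\begin{proof}
By \eqref{eq:distance} with reference point $0$ and by \eqref{eq:basic},
\[
\frac d2\E\|x^+\|^2\le\frac d2\|x\|^2-\gamma f(x)+\frac{\gamma(\gamma d-1)}{2d}\|g\|^2 .
\]
We multiply this inequality by $t$. We add \eqref{eq:descent}, \eqref{eq:moving} and \eqref{eq:maurey} with the respective nonnegative weights $a+\gamma$, $1-t$ and $(1-t)(M-a-\gamma)$. On the right hand side, $f(x)$ has coefficient $a$ and $f(z)$ has coefficient $(1-t)(M-a)$. Hence
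\[
\E[V_{a+\gamma}(x^+,z^+)]\le V_a(x,z)+\frac{\gamma\|g\|^2}{2d}\Big(\gamma\big(td+(1-t)(M+1-a-\gamma)\big)-(a+\gamma)(2-\gamma)-t\Big).
\]
The last factor is nonpositive by \eqref{eq:condition}.
\end{proof}

\begin{example}
For $t=1$, $\gamma=1$, $a=d-2$ and $M=d-1$, condition \eqref{eq:condition} is an equality and we recover \eqref{eq:fercoq}. For $t=0$, the condition does not involve $d$.
\end{example}

\section{Constructing the step sizes using the Lyapunov function}

\subsection{Warm-up phase}

Proposition~\ref{prop:onestep} allows a step of about $2a/K$, and this step is then added to $a$. A small initial weight can therefore grow geometrically. Potentials with varying weights are used systematically in \cite{taylorbach}, and a geometric growth of epoch lengths serves to discount the initial gap of a variance reduced method in \cite{allenzhu}.

\begin{proposition}\label{prop:warmup}
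Let $t\in[0,1]$ and $0<a\le M$. Define
\[
a_0=a,\qquad\gamma_k=\min\Big\{1,\ \frac{2a_k}{a_k+K-1},\ M-a_k\Big\},\qquad a_{k+1}=a_k+\gamma_k .
\]
If $N\ge M-a+\frac K2\ln\frac Ma$, then for all $f\in\mathcal F$ and $x_0\in\mathcal X$,
\begin{equation}\label{eq:warmup}
\E\Big[Mf(x_N)+\frac{td}2\|x_N\|^2\Big]\le af(x_0)+\frac d2\|x_0\|^2\le(1+a)\frac d2\|x_0\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
We have $\gamma_k(K-1)\le a_k(2-\gamma_k)$ and, since $\gamma_k\le1$, also $\gamma_k\le\gamma_k(2-\gamma_k)$. The sum of these two inequalities implies \eqref{eq:condition}. Starting \eqref{eq:z} from $z_0=0$, we obtain
\[
\E[V_{a_N}(x_N,z_N)]\le V_a(x_0,0)=af(x_0)+\frac d2\|x_0\|^2 .
\]
In view of \eqref{eq:basic}, it remains to show that $a_N=M$.

Let $\varphi(u)=u+\frac K2\ln u$. If $\gamma_k=1$, then $\varphi(a_{k+1})-\varphi(a_k)\ge1$. If $\gamma_k=2a_k/(a_k+K-1)$, the inequality $\ln(1+2/u)\ge2/(u+1)$ for $u>0$ gives
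\begin{equation}\label{eq:count}
\varphi(a_{k+1})-\varphi(a_k)\ge\frac{2a_k}{a_k+K-1}+\frac K{a_k+K}\ge1 .
\end{equation}
Suppose that $a_N<M$. Then one of these two cases occurs for every $k<N$, so $\varphi(a_N)\ge\varphi(a)+N\ge\varphi(M)$. This is impossible because $\varphi$ is strictly increasing.
\end{proof}

The two extreme values of $t$ give the explicit bounds announced in the introduction.

\begin{proposition}\label{prop:explicit}
\begin{enumerate}
\item[(a)] Let $\gamma_0=\frac1{d-1}$ and $\gamma_k=\min\big\{1,\frac{2\Gamma_k}{\Gamma_k+d-1}\big\}$ for $k\ge1$. For all $f\in\mathcal F$ and $N\ge1$,
\[
\E\Big[\Gamma_Nf(x_N)+\frac d2\|x_N\|^2\Big]\le\frac d2\|x_0\|^2\qquad\text{and}\qquad\Gamma_N\ge N-1-d\ln d .
\]
\item[(b)] For every $N\ge1$, there is $\bg\in[0,1]^N$ such that $\mathcal E(\bg)\le d(1+\ln N)/N$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We apply Proposition~\ref{prop:onestep} with $t=1$, $M=N$ and $a=\Gamma_k$, so that $K=d$. Condition \eqref{eq:condition} holds for $k=0$ because $\gamma_0d=\gamma_0+1\le\gamma_0(2-\gamma_0)+1$. It holds for $k\ge1$ as in the previous proof. This gives the first inequality.

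If $k\ge1$ and $\gamma_k<1$, then $\Gamma_k<d-1$ and $\Gamma_{k+1}<d$. Hence, by \eqref{eq:count}, the quantity $\Gamma_k+\frac d2\ln\min(\Gamma_k,d)$ increases by at least $1$ at every iteration $k\ge1$. Since $\Gamma_1\ge1/d$, we get $\Gamma_N+\frac d2\ln d\ge N-1-\frac d2\ln d$.

(b) Take $t=0$, $a=1$ and $M=N/(1+\ln N)\ge1$. Then $K\le2M$ and $M-1+\frac K2\ln M\le M(1+\ln N)=N$. Inequality \eqref{eq:warmup} gives $\mathcal E(\bg)\le d/M$.
\end{proof}

\subsection{Constant steps after the warm-up}

To reach the exact constants, we need a precise estimate of the remaining iterations. We obtain it by pulling the reference point towards the iterate, a technique that Zamani and Glineur \cite{zamani} used for the subgradient method.

\begin{proposition}\label{prop:constant}
Let $\gamma_k=\gamma\in(0,2)$ for all $k$, and define
\[
a=\frac{\gamma d}{2-\gamma},\qquad b_0=0,\qquad b_{n+1}=b_n+\gamma+\frac{\gamma b_n}{b_n+2a+\gamma}.
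\]
For all $n\ge0$, $f\in\mathcal F$ and $x_0,z\in\mathcal X$,
\begin{equation}\label{eq:constant}
(a+b_n)\E[f(x_n)]\le af(x_0)+b_nf(z)+\frac d2\|x_0-z\|^2 .
\end{equation}
Moreover, for fixed $\gamma$, we have $b_n\sim2\gamma n$ when $n/d\to\infty$.
\end{proposition}

\begin{proof}
Since $a(2-\gamma)=\gamma d$, inequalities \eqref{eq:descent} and \eqref{eq:distance} and convexity give
\begin{equation}\label{eq:first}
\E\Big[(a+\gamma)f(x_1)+\frac d2\|x_1-z\|^2\Big]\le af(x_0)+\gamma f(z)+\frac d2\|x_0-z\|^2 .
\end{equation}
This proves \eqref{eq:constant} for $n=1$, and the case $n=0$ is trivial.

Assume \eqref{eq:constant} for some $n\ge1$. Let $b=b_n$, $\delta=\gamma b/(b+2a+\gamma)$ and $\beta=b+\delta$. As $\delta(a+b)\le\gamma b$, we have
\[
\beta^2(a+b)-b^2(a+\gamma+\beta)=\delta\big(b(b+2a)+\delta(a+b)\big)-\gamma b^2\le0 .
\]
Consequently, $\tau=\frac{\beta(a+b)}{b(a+\gamma+\beta)}$ satisfies $\tau\le b/\beta\le1$ and $\frac{\tau^2}{a+b}\le\frac1{a+\gamma+\beta}$.

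We apply the induction hypothesis from $x_1$, with the reference point $(1-\tau)x_1+\tau z$. By convexity,
\[
\E_1[f(x_{n+1})]\le f(x_1)+\frac{b\tau}{a+b}(f(z)-f(x_1))+\frac{d\tau^2}{2(a+b)}\|x_1-z\|^2
\le\frac{(a+\gamma)f(x_1)+\beta f(z)+\frac d2\|x_1-z\|^2}{a+\gamma+\beta}.
\]
Taking expectations and using \eqref{eq:first} proves \eqref{eq:constant} for $n+1$, because $b_{n+1}=\beta+\gamma$.

Finally, let $c=2a+\gamma=O(d)$. Since $b_k\ge\gamma k$, we have $2\gamma-\frac{\gamma c}{\gamma k+c}\le b_{k+1}-b_k\le2\gamma$. Summing gives $2\gamma n-\gamma-c\ln(1+\gamma n/c)\le b_n\le2\gamma n$.
\end{proof}

\section{Worst case performance}

We first describe the functions used for the lower bounds. We then apply them to constant steps and to arbitrary schedules. Throughout this section, $\bg\in[0,2]^N$.

\subsection{Functions on which the early noise persists}

We take $\mathcal X=\mathbb R^d$, with canonical basis $(e_i)$ and all-ones vector $\mathbf 1$. Let $x_0=\mathbf 1/\sqrt d$, $s(x)=\langle\mathbf 1,x\rangle$, and let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. The Huber function with slope $\alpha\in(0,\infty]$ and curvature $\eta>0$ is
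\[
h_{\alpha,\eta}(u)=\begin{cases}\eta u^2/2&\text{if }|u|\le\alpha/\eta,\\ \alpha|u|-\alpha^2/(2\eta)&\text{otherwise.}\end{cases}
\]

Our first example is that of \cite{drori}, composed with $s$ as in \cite[Theorem~3.2]{kamri}. For $f=h_{\alpha,1}\circ s$ with $\alpha=\sqrt d/(2\Gamma_N+1)$, we have $s(x_k)=\sqrt d-\alpha\Gamma_k\ge\alpha$ for all $k\le N$. Evaluating $f(x_N)$ gives
\begin{equation}\label{eq:huber}
\mathcal E(\bg)\ge\frac d{4\Gamma_N+2}.
\end{equation}

While they reduce $s$, the coordinate steps also move the iterate in the directions of $\mathbf 1^\perp$. We penalize this displacement by considering
\begin{equation}\label{eq:hard}
f(x)=h_{\alpha,\eta}(s(x))+h_{\sigma,1-\eta}(\|Px\|),\qquad0<\eta\le\tfrac12,\quad\alpha,\sigma\in(0,\infty].
\end{equation}
This function belongs to $\mathcal F$ with $L_i=1$ and $x_*=0$. Let $y_k=Px_k$, so that $y_0=0$. The gradient has the form
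\[
\nabla f(x_k)=\alpha_k\mathbf 1+\mu_ky_k,\qquad|\alpha_k|\le\alpha,\quad0\le\mu_k\le1-\eta,\quad\mu_k\|y_k\|\le\sigma .
\]
Since $\|Pe_i\|^2=1-1/d$, we obtain, with $u_k=\gamma_k\mu_k\in[0,2]$,
\begin{equation}\label{eq:second}
\E_k\|y_{k+1}\|^2=\Big(1-\frac{2u_k}d+\frac{(d-1)u_k^2}{d^2}\Big)\|y_k\|^2+\Big(1-\frac1d\Big)\gamma_k^2\alpha_k^2 .
\end{equation}

When $\sigma$ is finite, Jensen's inequality gives $\E_k\|y_{k+1}\|\ge\|y_k\|-\gamma_k\sigma/d$. Moreover $f(x)\ge\sigma\|Px\|-\sigma^2$. Thus $\E[f(x_N)]\ge\sigma\E\|y_m\|-\sigma^2(\Gamma_N+d)/d$ for every $m\le N$. For $\rho>0$, the choice $\sigma=\rho d/(2(\Gamma_N+d))$ proves the implication
\begin{equation}\label{eq:persist}
\E\|y_m\|\ge\rho\ \text{ for every }\sigma\qquad\Longrightarrow\qquad\mathcal E(\bg)\ge\frac{d\rho^2}{4(\Gamma_N+d)}.
\end{equation}
The next result provides such a number $\rho$.

\begin{proposition}\label{prop:noise}
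Let $m\le N$ be such that $\Gamma_m>0$, and take $\alpha=\frac{(1-\eta)\sqrt d}{\Gamma_m+1/\eta}$ in \eqref{eq:hard}. For every $\sigma\in(0,\infty]$,
\[
\E\|y_m\|\ge\alpha\sqrt{S_m}\Big(1-\frac5{\eta\sqrt d}-3\sqrt{\frac{\Gamma_m}d}\Big).
\]
\end{proposition}

\begin{proof}
We may assume that $\Gamma_m\le d$, since otherwise the right hand side is negative. We write
\[
x_k=x_0-\sum_{j<k}\gamma_j\alpha_je_{I_{j+1}}-r_k,\qquad r_k=\sum_{j<k}\gamma_j\mu_jy_j^{(I_{j+1})}e_{I_{j+1}} .
\]

We first show that $r_m$ is small. The factor in front of $\|y_k\|^2$ in \eqref{eq:second} is at most $1$, so $\E\|y_k\|^2\le\alpha^2S_m$ for $k\le m$. The vector $r_m$ is the sum of $\frac1d\sum_{j<m}\gamma_j\mu_jy_j$ and of a martingale whose second moment is at most $\frac1d\sum_{j<m}\gamma_j^2\E\|y_j\|^2$. Using $S_m\le2\Gamma_m$, we get
\begin{equation}\label{eq:r}
\E\|r_m\|\le\alpha\sqrt{S_m}\Big(\frac{\Gamma_m}d+\sqrt{\frac{S_m}d}\Big)\le3\alpha\sqrt{S_m}\sqrt{\frac{\Gamma_m}d}.
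\end{equation}

Next, $s(r_k)$ is a martingale because $s(y_j)=0$, and $\E[s(r_m)^2]\le\alpha^2S_m^2/d\le S_m^2/\Gamma_m^2\le4$. By Doob's maximal inequality, the event $G=\{\max_{k\le m}|s(r_k)|\le\eta\sqrt d\}$ satisfies $\mathbb P(G^c)\le4/(\eta^2d)$. On $G$, for all $k\le m$,
\[
s(x_k)\ge(1-\eta)\sqrt d-\alpha\Gamma_m=\alpha/\eta,
\]
so that $\alpha_k=\alpha$. Hence, on $G$, we have $y_m=-\alpha q-Pr_m$, where $q=\sum_{j<m}\gamma_jPe_{I_{j+1}}$.

Finally, we estimate
\[
\|q\|^2=\Big(1-\frac1d\Big)S_m+2\sum_{j<k<m}\gamma_j\gamma_k\Big(1_{\{I_{j+1}=I_{k+1}\}}-\frac1d\Big).
\]
The terms of the last sum are centered and pairwise independent. Therefore $X=\|q\|^2/S_m$ has mean $1-1/d$ and variance at most $2/d$. As $\sqrt X\ge1-|X-1|$, we obtain $\E[\sqrt X]\ge1-3/\sqrt d$. By the Cauchy--Schwarz inequality, $\E[\sqrt X\,1_{G^c}]\le2/(\eta\sqrt d)$. The result follows from \eqref{eq:r} and
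\[
\E\|y_m\|\ge\alpha\sqrt{S_m}\,\E[\sqrt X\,1_G]-\E\|r_m\| .\qedhere
\]
\end{proof}

\subsection{Constant step sizes}

\begin{proposition}\label{prop:constantlower}
For all $N\ge1$ and $d\ge2$,
\[
\frac{d(d-1)}{16(N+d)}\le\mathcal E(1,\dots,1)\le\frac{d(d-1)}{2(N+d-2)}.
\]
Moreover, there is an absolute constant $c>0$ such that $\mathcal E(\gamma,\dots,\gamma)\ge c\min(d/\sqrt N,d^2/N)$ for all $\gamma\in[0,2]$.
\end{proposition}

\begin{proof}
The upper bound follows from \eqref{eq:fercoqrate} and \eqref{eq:basic}. For the lower bound, take $\alpha=\infty$ and $\eta=1/2$ in \eqref{eq:hard}. A unit step gives $\|y_1\|=\sqrt{d-1}/2$ for every $\sigma$, and we apply \eqref{eq:persist}.

Consider now a general $\gamma$. If $\gamma N<1$, or if $d$ is smaller than an absolute constant, \eqref{eq:huber} suffices. Otherwise, take $\eta=1/2$ and the first $m$ such that $\Gamma_m\ge1$. Then $\Gamma_m\le3$ and, in Proposition~\ref{prop:noise},
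\[
\alpha^2S_m=\frac{d\gamma\Gamma_m}{4(\Gamma_m+2)^2}\ge\frac{\gamma d}{36}.
\]
For $d$ large enough, we may thus take $\rho^2=\gamma d/144$ in \eqref{eq:persist}, which gives $\mathcal E\ge\gamma d^2/(576(\gamma N+d))$. If $\gamma N\ge d$, this is at least $d^2/(1152N)$. If $\gamma N<d$, it is at least $\gamma d/1152$, while \eqref{eq:huber} gives $\mathcal E\ge d/(6\gamma N)$. The geometric mean of these last two bounds is at least $d/(84\sqrt N)$.
\end{proof}

\subsection{Best step size schedule}

Two effects compete. By \eqref{eq:huber}, the sum of the steps must become large. By Proposition~\ref{prop:noise}, it is costly to let this sum grow quickly. If we spend about $\frac t2d\ln d$ iterations on the warm-up, Proposition~\ref{prop:warmup} allows the expected squared distance to be multiplied by about $1/t$. This leads us to set $n_*=\frac12d\ln d$ and
\begin{equation}\label{eq:w}
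w(N,d)=\frac d{\max_{0\le t\le1}4t(N-tn_*)}=
\begin{cases}\dfrac{d^2\ln d}{2N^2}&\text{if }N\le d\ln d,\\[3mm] \dfrac d{4N-2d\ln d}&\text{if }N\ge d\ln d.\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Fix $\bar\gamma\in[1,2]$.
\begin{enumerate}
\item[(i)] If $N\to\infty$ with $N\le d$, then $W_{\bar\gamma}(N,d)\sim\dfrac{d\ln N}{4N}$.
\item[(ii)] If $N/d\to\infty$, with $d\geq 2$ bounded or not, then $W_{\bar\gamma}(N,d)\sim w(N,d)/\bar\gamma$.
\item[(iii)] There are absolute constants $c,C>0$ such that, for all $N\ge1$ and $d\ge2$,
\[
c\,\frac dN\Big(1+\frac{d\ln N}{N+d}\Big)\le W_{\bar\gamma}(N,d)\le C\,\frac dN\Big(1+\frac{d\ln N}{N+d}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bound in (i).} Fix $\varepsilon\in(0,1)$. We use Proposition~\ref{prop:warmup} with $t=0$, $a=\varepsilon$ and $M=2(1-\varepsilon)N/\ln N$. It requires $(1-\varepsilon+o(1))N$ iterations, so for large $N$ it gives $W_{\bar\gamma}\le(1+\varepsilon)d/(2M)$. Since $\varepsilon$ is arbitrary,
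\begin{equation}\label{eq:upperone}
W_{\bar\gamma}(N,d)\le(1+o(1))\frac{d\ln N}{4N}\qquad\text{as $N\to\infty$, uniformly in $d$.}
\end{equation}

\emph{Upper bound in (ii).} Since $W_{\bar\gamma}$ is nonincreasing in $\bar\gamma$, it is enough to treat $\bar\gamma<2$. Fix $\varepsilon\in(0,1)$, and let $\bar a=\bar\gamma d/(2-\bar\gamma)\ge d$. Let $t=\min(1,N/(2n_*))$ be the maximizer in \eqref{eq:w}. We have $tn_*\le N/2$, and $td\ge1$ as soon as $N\ge d$. The schedule has three phases, and the constants in $O(d)$ depend only on $\varepsilon$ and $\bar\gamma$.

The first phase is that of Proposition~\ref{prop:warmup} with this $t$, $a=\varepsilon$ and $M=\varepsilon td$. As $K\le(1+\varepsilon)td+1$, it takes at most $(1+\varepsilon)tn_*+O(d)$ iterations. Dividing \eqref{eq:warmup} by $t$, we see that it ends at a point $x'$ such that
\[
\E\Big[\varepsilon df(x')+\frac d2\|x'\|^2\Big]\le\frac{(1+\varepsilon)d}{2t}\|x_0\|^2 .
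\]
The second phase is that of Proposition~\ref{prop:warmup} with $(t,a,M)$ replaced by $(1,\varepsilon d,\bar a)$, started from $x'$. It takes $O(d)$ iterations and ends at a point $x''$ such that $\E[\bar af(x'')+\frac d2\|x''\|^2]$ satisfies the same bound.

The third phase uses the step $\bar\gamma$ during the remaining $n$ iterations. Since $tn_*\le N-tn_*$, we have $n\ge(1-\varepsilon)(N-tn_*)-O(d)$, and in particular $n/d\to\infty$. Proposition~\ref{prop:constant} with $z=0$ gives
\[
W_{\bar\gamma}(N,d)\le\frac{(1+\varepsilon)d}{2tb_n}\le\Big(\frac{1+\varepsilon}{1-\varepsilon}+o(1)\Big)\frac d{4\bar\gamma t(N-tn_*)} .
\]
We conclude by letting $\varepsilon$ tend to $0$.

\emph{Noise produced by an arbitrary schedule.} To prove the lower bounds, we may pass to subsequences. If $d$ stays bounded in (ii), then \eqref{eq:huber} and $\Gamma_N\le\bar\gamma N$ suffice. We thus assume that $D=\min(N,d)\to\infty$, and that $N/d$ is either bounded or tends to infinity. Let $\bg\in[0,\bar\gamma]^N$. All the $o(1)$ terms below are uniform in $\bg$.

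Let $B=D/(\ln D)^2$. If $\Gamma_N<B$, then \eqref{eq:huber} gives $\mathcal E(\bg)\ge(1-o(1))d(\ln D)^2/(4D)$. This is eventually larger than $d\ln N/N$ when $N/d$ is bounded, and larger than $w(N,d)$ when $N/d\to\infty$. So we may assume that $\Gamma_N\ge B$.

Let $l$ and $n$ be the first indices such that $\Gamma_l\ge\ln D$ and $\Gamma_n\ge B$. The steps are at most $2$, so $\Lambda=\ln(\Gamma_n/\Gamma_l)\sim\ln D$. Choose $m\in\{l,\dots,n\}$ maximizing $S_m/\Gamma_m^2$ and call the maximum $\theta$. For $l\le k<n$,
\[
\frac{\gamma_k^2}{\Gamma_{k+1}^2}
=\frac{S_{k+1}}{\Gamma_{k+1}^2}-\frac{S_k}{\Gamma_k^2}+\frac{S_k}{\Gamma_k^2}\Big(1-\frac{\Gamma_k^2}{\Gamma_{k+1}^2}\Big)
\le\frac{S_{k+1}}{\Gamma_{k+1}^2}-\frac{S_k}{\Gamma_k^2}+2\theta\ln\frac{\Gamma_{k+1}}{\Gamma_k}.
\]
The sum of these terms is at most $\theta(1+2\Lambda)$. By the Cauchy--Schwarz inequality,
\[
\Lambda\le\sum_{k=l}^{n-1}\frac{\gamma_k}{\Gamma_k}\le\Big(1+\frac2{\ln D}\Big)\sum_{k=l}^{n-1}\frac{\gamma_k}{\Gamma_{k+1}}\le\Big(1+\frac2{\ln D}\Big)\sqrt{n\theta(1+2\Lambda)} .
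\]
Hence $\theta\ge(1-o(1))\ln D/(2n)$.

We apply Proposition~\ref{prop:noise} with this $m$ and $\eta=(\ln D)^{-1/2}$. We have $\eta\Gamma_m\to\infty$, $\eta\sqrt d\to\infty$ and $\Gamma_m/d\le(B+2)/d\to0$. In particular $\alpha^2S_m\sim d\theta$. There is therefore a number $\rho>0$, independent of $\sigma$, such that
\begin{equation}\label{eq:rho}
\E\|y_m\|\ge\rho,\qquad\rho^2\ge(1-o(1))\frac{d\ln D}{2n}.
\end{equation}

\emph{Lower bound in (i).} Assume more generally that $N/d$ is bounded, so that $\ln D\sim\ln N$. Take $\sigma=\infty$. The factor in front of $\|y_k\|^2$ in \eqref{eq:second} is at least $1-2\gamma_k/d$. Minimizing it over $u_k$ shows that it is also at least $1-1/(d-1)$. We use the first estimate for $m\le k<n$ and the second for $k\ge n$. This gives
\begin{equation}\label{eq:lowerone}
\E[f(x_N)]\ge\frac{1-\eta}2\E\|y_N\|^2\ge\frac{1-\eta}2\Big(1-\frac{2\Gamma_n}d\Big)\Big(1-\frac1{d-1}\Big)^{N-n}\rho^2\ge(1-o(1))\frac{d\ln N}{4n\,e^{(N-n)/d}} .
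\end{equation}
If $N\le d$, the function $n\mapsto ne^{(N-n)/d}$ is increasing on $[0,N]$, hence at most $N$. This proves (i).

\emph{Lower bound in (ii).} Here $D=d$ eventually. Let $N'=N+2d$. For large $d$, we have $\Gamma_N+d\le B+2+\bar\gamma(N-n)+d\le\bar\gamma(N'-n)$. Combining \eqref{eq:huber}, \eqref{eq:persist} and \eqref{eq:rho}, and setting $t=\min(1,n/n_*)$, we get
\[
\mathcal E(\bg)\ge\frac{d\max(1,\rho^2)}{4(\Gamma_N+d)}\ge\frac{(1-o(1))\,d}{4\bar\gamma t(N'-tn_*)}\ge(1-o(1))\frac{w(N',d)}{\bar\gamma}.
\]
The function $N\mapsto N^2w(N,d)$ is nondecreasing and $N'\sim N$, so $w(N',d)\ge(1-o(1))w(N,d)$. This proves (ii).

\emph{Proof of (iii).} Since $W_2\le W_{\bar\gamma}\le W_1$, it suffices to find constants for $\bar\gamma=1$ and $\bar\gamma=2$. Let $Q=\frac dN\big(1+\frac{d\ln N}{N+d}\big)$. If the claim were false, $W_{\bar\gamma}/Q$ would tend to $0$ or to infinity along some sequence of pairs $(N,d)$. After extracting a subsequence, we are in one of three cases.
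\begin{itemize}
\item $N$ is bounded. Then $Q$ is of order $d$, and $\frac d{8N+2}\le W_{\bar\gamma}\le\frac d2$ by \eqref{eq:huber} and \eqref{eq:basic}.
\item $N\to\infty$ and $N/d$ is bounded. Then $Q$ is of order $d\ln N/N$. So is $W_{\bar\gamma}$, by \eqref{eq:upperone}, \eqref{eq:lowerone} and $ne^{(N-n)/d}\le Ne^{N/d}$.
\item $N/d\to\infty$. Then $Q$ and $w(N,d)$ are both of order $\frac dN\big(1+\frac{d\ln d}N\big)$, and (ii) applies.
\end{itemize}
Each case gives a contradiction.
\end{proof}

The theorem also tells us when the term $(d-2)\Delta$ can be erased from \eqref{eq:fercoqrate} with no other change. Take $\bar\gamma=1$ and $N\sim\kappa d\ln d$ with $d\to\infty$. The ratio of $W_1(N,d)$ to $\frac d{2(N+d-2)}$ tends to $1/\kappa$ if $\kappa\le1$, and to $\kappa/(2\kappa-1)$ if $\kappa\ge1$. For $\kappa>1$ and $d$ large, our guarantee is thus better than \eqref{eq:fercoqrate} whatever the value of $\Delta$. For $\kappa<1$ and $d$ large, no schedule in $[0,1]^N$ satisfies \eqref{eq:fercoqrate} without its first term.

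\section{Conclusion}

In this paper, we extended the Lyapunov inequality of \cite{fercoq} with a reference point that follows the sampling noise. Firstly, this gave explicit warm-up schedules whose guarantees depend on the initial distance only. Secondly, we showed that no constant step achieves the same worst case. Thirdly, we determined the best worst case over all predetermined steps in $[0,2]$, up to an absolute factor in general and with its exact leading constant in the two regimes of Theorem~\ref{thm:main}.

The leading constant remains unknown when $N/d$ tends to a finite limit larger than $1$. Our lower bounds also do not cover adaptive steps, or steps larger than $2$ such as those that accelerate gradient descent \cite{silver}.

\end{document}
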